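# On the Completeness of the Continuity Restriction in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep ReLU network with $M$ hidden units can have exponentially many regions, so its linear pieces must obey many relations. This paper determines how far continuity accounts for them. For almost every network, of any depth, width and input dimension $n$, the continuous piecewise linear functions on its partition form a space of dimension exactly $n+1+c$, where $c$ counts the connected manifolds drawn by the units. We give a basis.

Our main theorem lets the partition move. It concerns *tame* networks, which include almost every network with two hidden layers whose first layer is no wider than the input, and most funnel-shaped networks of any depth. Move all knots slightly and independently, requiring only that the four knots at each crossing still meet. The result is again the partition of a ReLU network with the same $M$ units, and every continuous piecewise linear function on it is an output of that network. The new network is feedforward, with skip links, if each manifold still bends only at shallower ones; in general it has weak feedback links. When all manifolds cross, the partition also determines the units up to scale and sign, among networks of every size and depth.

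## 1 Introduction

Huang (2026) explains trained deep ReLU networks through their partitions. A unit draws a piecewise linear manifold, and the *continuity restriction* forces the function on one region once it is known on two suitable neighbors. That paper ends by asking whether its principles are complete, and how a desired partition and a desired function on it can be realized. We give precise answers for large classes of networks.

### 1.1 Background

Depth can make the number of regions exponentially larger than the number of parameters (Montúfar et al., 2014). The linear pieces are then strongly dependent, and describing the resulting functions is a basic difficulty of the theory (DeVore, Hanin, & Petrova, 2021). Polynomial relations between pieces are studied by Alexandr & Montúfar (2025) and Finkel, Fu, & Wu (2026).

One line of earlier work concerns the geometry of a given network. Grigsby & Lindsey (2022) and Masden (2025) established generic transversality and the cubical structure of the partition. Rolnick & Kording (2020), Phuong & Lampert (2020) and Grillo & Montúfar (2026) recover weights from the bends of the manifolds. These results start from an object already known to be a network. Here the competing functions and partitions are arbitrary, and being a network is the conclusion.

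The other line concerns splines and polyhedra. For planar partitions by straight lines, which corresponds to one hidden layer, the spline space is classical (Chui & Wang, 1983). Two special cases of our deformation problem are also understood. Partitions with the incidences of the $2^n$ orthants were described by Samelson, Thrall, & Wesler (1958). Grids with planar quadrilaterals were shown to be determined by two-dimensional data by Doliwa & Santini (1997). We know of no corresponding result for the partitions of deep networks.

### 1.2 Research Methodology

We prove four theorems.

1. Theorem 1 finds all continuous piecewise linear functions on the partition of almost every network.
2. Theorem 2 finds all units compatible with a partition whose manifolds are connected and cross pairwise.
3. Theorem 3 gives topological conditions under which one new unit draws a prescribed manifold.
4. Theorem 4, the main result, shows that every slight modification of a tame partition is the partition of a network with the same units.

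A function is encoded by its jumps across knots, as in tropical geometry (see Brandenburg, Grillo, & Hertrich, 2025). The continuity equations belong to a complex of the kind used for splines by Billera (1988) and Schenck & Stillman (1997). The key observation is that depth makes this complex triangular, with one diagonal block for each manifold. Each block sees only the topology of its manifold. A stability argument for exact complexes, in the spirit of Weil (1964), then recovers the units of a deformed partition.

We adopt the vocabulary of Huang (2026), but no proof depends on that paper.

### 1.3 Paper Organization

Section 2 describes partitions and tame networks. Sections 3 to 6 prove theorems 1 to 4, in this order. Section 7 applies them to back-propagation. Section 8 collects the conclusions, and section 9 discusses their limits.

## 2 Partition of Input Space

Section 2.1 fixes the notation. Section 2.2 gives the local form of a partition and a way to integrate over it. Section 2.3 introduces tame networks.

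### 2.1 Preliminaries

Throughout, $\Omega\subseteq\mathbb R^n$ is nonempty, open and convex, $\sigma(t)=\max\{t,0\}$, and $\mathcal A$ is the space of affine functions on $\mathbb R^n$, with a fixed Euclidean norm.

**Definition 1 (Network).** A network $\mathfrak N$ with units $1,\dots,M$ is a system
$$z(x)=Ax+b+W\sigma(z(x)),\qquad x\in\Omega. \tag{2.1}$$
It is *feedforward* if the units have depths $1\le d(1)\le\dots\le d(M)=\Phi$ and $W_{uv}=0$ unless $d(v)<d(u)$. It is *plain* if, in addition, only the first layer reads $x$ and only consecutive layers are linked. It is a *feedback network* if $W$ has zero diagonal and $(|W_{uv}|)$ has spectral radius less than 1. An *output* is an element of the span of $\mathcal A$ and $\sigma(z_1),\dots,\sigma(z_M)$.

Networks are feedforward unless we say otherwise. For a feedback network, the right side of equation 2.1 is a contraction in a weighted maximum norm. Hence $z$ is unique and depends continuously on $x$ and the parameters (El Ghaoui et al., 2021). Any zero-diagonal $W$ close to a feedforward one defines a feedback network.

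A *path* is a set $P$ of units. Let $D_P$ be its diagonal indicator matrix, and put
$$z^P=(I-WD_P)^{-1}(Ax+b)\in\mathcal A^M .$$
A vector *fits* $P$ if its entries are $\ge0$ on $P$ and $\le0$ elsewhere. By uniqueness in equation 2.1,
$$z(x)\text{ fits }P\iff z^P(x)\text{ fits }P,\qquad\text{and then }z(x)=z^P(x). \tag{2.2}$$
Comparing the linear systems for two paths gives
$$z^{P'}=z^P+\alpha\,(D_{P'}-D_P)\,z^{P'},\qquad \alpha=(I-WD_P)^{-1}W. \tag{2.3}$$
Both equations also hold with feedback. In a feedforward network, the *influence coefficient* $\alpha_{uv}$ vanishes unless $d(v)<d(u)$.

**Definition 2 (Faces and transversality).** A *face* $f$ is a nonempty set of all points of $\Omega$ with a given sign vector $\operatorname{sign}z\in\{+,0,-\}^M$. Let $S(f)$ and $P(f)$ be its sets of zero and positive units, and put $t^f_u=z_u^{P(f)}$. The network is *transversal* if, for every face, the gradients of the functions $t_u^f$, $u\in S(f)$, are linearly independent.

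By equation 2.2, a face of a transversal network is convex and relatively open, of codimension $|S(f)|$.

**Definition 3 (Regions, knots, joints and manifolds).** Faces with zero, one and two vanishing units are *regions*, *knots* and *joints*. The set $R$ of regions is the *partition*. The connected components of $B_u=\{x\in\Omega:z_u(x)=0\}$ are the *manifolds* of $u$.

A unit with $B_u=\emptyset$ is always active or always inactive, and it can be eliminated by substitution. From section 3 on, such units have been eliminated and $M$ counts the others.

The next fact is known (Grigsby & Lindsey, 2022; Masden, 2025).

**Lemma 1.** For any $A$ and $W$, the network is transversal for almost every $b$.

*Proof.* For each path $P$ and set $S$ such that the gradients of $z_u^P$, $u\in S$, are dependent, fix a nonzero dependence $\kappa$ supported on $S$. If these functions have a common zero, then $\kappa^T(I-WD_P)^{-1}b=0$. This excludes finitely many hyperplanes of biases. ∎

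### 2.2 Properties of Knots

Call $f'$ *adjacent* to $f$ if its sign vector arises from that of $f$ by changing some zeros.

**Lemma 2.** Let $\mathfrak N$ be transversal, and let $x_0$ lie in the face $f$.

1. The functions $z_u$, $u\in S(f)$, extend to a piecewise linear coordinate system near $x_0$. In particular, every way of changing zeros of $f$ gives a face, and its closure contains $x_0$.
2. If $f'$ is adjacent to $f$ and $u\in S(f')$, then $t_u^{f'}-t_u^f$ is a combination of the $t_v^f$ with $v\in S(f)$ and $v<u$.

*Proof.* Put $S=S(f)$. Near $x_0$, equations 2.2 and 2.3 give
$$z_u=t_u^f+\sum_{v\in S}\alpha_{uv}\sigma(z_v),\qquad u\in S.$$
This triangular system defines a piecewise linear homeomorphism $(t^f_u)_{u\in S}\mapsto(z_u)_{u\in S}$. The $t_u^f$ extend to affine coordinates by transversality, which proves (1). Part (2) follows from equation 2.3 by induction on $u$. ∎

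Write $f[u\pm]$ for the face obtained by changing the zero at $u$ to $\pm$. Let $y$ be a family of vectors indexed by the faces with $p-1$ zeros. For a face with zeros $u_1<\dots<u_p$, define
$$(\delta y)_f=\sum_{i=1}^p(-1)^{i-1}\big(y_{f[u_i+]}-y_{f[u_i-]}\big). \tag{2.4}$$
Then $\delta\delta=0$, because terms cancel in pairs. Inside a manifold of $v$ we use the same formula, ignoring the zero at $v$. A *$p$-face* is a face with $p$ zeros, counted in this way.

**Lemma 3.** Let $\mathfrak N$ be transversal, and let $X$ be $\Omega$ or a manifold.

1. If $X'\subseteq X$ is a connected, relatively open union of faces, then any two 0-faces of $X'$ are linked by a chain passing through 1-faces of $X'$.
2. If $X$ is simply connected, then every family $y$ on its 1-faces with $\delta y=0$ equals $\delta s$ for a family $s$ on its 0-faces.

*Proof.* By lemma 2, the 0-faces, 1-faces and 2-faces around a point are the vertices, edges and squares of a cube. All 0-faces around a point of $X'$ are therefore linked within $X'$. Their linkage class is a locally constant function of the point, which gives (1).

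On a cube, an edge function with zero circulation around every square has a primitive, unique up to a constant. These local primitives continue uniquely along curves. If $X$ is simply connected, the continuation does not depend on the curve. It is constant on each 0-face, since faces are connected. ∎

### 2.3 Tame Networks

**Definition 4 (Tame and fully crossing networks).** A transversal network is *tame* if every nonempty $B_u$ is connected and simply connected, and for $u\ne v$ each of $B_u\cap\{z_v>0\}$ and $B_u\cap\{z_v<0\}$ is connected or empty. It is *fully crossing* if $B_u\cap B_v\neq\emptyset$ for all $u,v$.

Call a matrix *spanning* if, after any two columns are deleted, every vector of its target space is a nonnegative combination of the remaining columns. The following argument is related to the connectedness theorem of Nguyen, Mukkamala, & Hein (2018) for pyramidal networks.

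**Proposition 1 (Funnel networks).** Let $\mathfrak N$ be plain and transversal on $\mathbb R^n$, with $\Phi\ge2$, widths $m_i$, and layer matrices $W_i$ of size $m_i\times m_{i-1}$, where $m_0=n$. Suppose that $W_1$ has rank $m_1$ and that $W_2,\dots,W_{\Phi-1}$ are spanning. Then $\mathfrak N$ is tame. If every submatrix formed by at most two rows of $W_\Phi$ is also spanning, then $\mathfrak N$ is fully crossing.

*Proof.* Let $X\subseteq\mathbb R^n$ be defined by prescribing the signs of at most two units. We show that $X$ is contractible or empty, and nonempty under the last hypothesis.

Let $T_i\subseteq\mathbb R^{m_i}$ be the set of vectors with the signs prescribed in layer $i$. Put $Y_\Phi=T_\Phi$ and
$$Y_i=\{t\in T_i: L_i(t)\in Y_{i+1}\},\qquad L_i(t)=W_{i+1}\sigma(t)+b_{i+1}.$$
The set $X$ is the preimage of $Y_1$ under a surjective affine map, so it is homotopy equivalent to $Y_1$.

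Let $T_i^+\subseteq T_i$ be the part where the unconstrained coordinates are nonnegative. It is convex, and $L_i$ is affine on it. Raising the negative unconstrained coordinates to zero leaves $L_i$ unchanged and deforms $Y_i$ onto $Y_i^+=Y_i\cap T_i^+$. The set $Y_{\Phi-1}^+$ is convex, and the last hypothesis makes it nonempty.

For $i<\Phi-1$, the map $L_i$ has a continuous right inverse $\psi$ with values in $T_i^+$. To construct it, fix the constrained coordinates, express each coordinate vector $\pm e_j$ as a nonnegative combination of the other columns, and use $y=\sum_j(\sigma(y_j)e_j-\sigma(-y_j)e_j)$. The segment from $t$ to $\psi(L_i(t))$ stays in $T_i^+$ and in one fiber of $L_i$. Hence $Y_i^+$ is homotopy equivalent to $Y_{i+1}$, and the claim follows by induction. ∎

**Remark.** For $\Phi=2$, the only condition for tameness, besides transversality, is the rank of $W_1$.

**Corollary 1 (Random funnels).** Let $n\ge m_1$, let $m_i\ge3m_{i+1}$ for $i\le\Phi-2$, and let $m_{\Phi-1}\ge4$ and $m_\Phi\ge2$. Draw all parameters independently, with one symmetric density for the weights of each layer and any density for the biases. Then the plain network is tame and fully crossing, except with probability at most
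$$M^2e^{-(m_{\Phi-2}-3)/18}+M^5\,2^{-m_{\Phi-1}},$$
where the first term is absent for $\Phi=2$.

*Proof.* Transversality and the rank condition hold almost surely. By Wendel (1962), $N$ independent, identically distributed symmetric vectors in general position in $\mathbb R^d$ lie in a common half-space through the origin with probability $\Pr[\mathrm{Bin}(N-1,\frac12)\le d-1]$. Take $N=m-2$. For $d\le m/3$, Hoeffding's inequality bounds this probability by $e^{-(m-3)/18}$. For $d=2$ it equals $(m-2)2^{3-m}$. There are at most $M^2$ events of the first kind and $M^4/64$ of the second. ∎

Tameness also occurs when $M$ is much larger than $n$.

**Proposition 2 (Weak residual links).** Let $\mathfrak N$ be transversal on $\mathbb R^n$, with $M\ge 2$. Suppose that the rows $a_u$ of $A$ are unit vectors with $|a_u\cdot a_v|\le\frac12$ for $u\ne v$, and that each $z_u-a_u\cdot x$ is $\frac13$-Lipschitz. Then $\mathfrak N$ is tame and fully crossing.

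*Proof.* Complete $(z_u,z_v)$ by $n-2$ orthonormal linear coordinates orthogonal to $a_u$ and $a_v$. The resulting map is a linear map with least singular value at least $1/\sqrt2$, plus a map with Lipschitz constant at most $\sqrt2/3<1/\sqrt2$. By the contraction principle it is a homeomorphism of $\mathbb R^n$. In these coordinates, all sets in definition 4 are convex and nonempty. ∎

## 3 Function Space

Let $\mathfrak N$ be transversal, and let $\mathfrak C(R)$ be the space of continuous functions on $\Omega$ that are affine on every region. Section 3.1 writes the continuity restriction as a rule for transporting jumps. Section 3.2 solves it.

### 3.1 Transport of Jumps

For a knot $k$ of unit $u$, put $\ell_k=t_u^k$. This is the affine form of $z_u$ on both regions $k[u\pm]$. A family $s=(s_r)_{r\in R}$ of affine functions defines an element of $\mathfrak C(R)$ exactly when
$$(\delta s)_k=\lambda_k\ell_k\quad\text{for every knot }k, \tag{3.1}$$
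for some numbers $\lambda_k$, which we call the *jumps*. Continuity on faces of higher codimension follows from lemma 2. A function without jumps is affine, by lemma 3.

**Lemma 4.** Let $e$ be a joint of units $u<v$. The jumps of a function in $\mathfrak C(R)$ satisfy
$$\lambda_{e[u+]}=\lambda_{e[u-]},\qquad \lambda_{e[v+]}-\lambda_{e[v-]}=\alpha_{vu}\lambda_{e[u+]}, \tag{3.2}$$
with $\alpha$ taken at $P(e)$. Consequently, if the function has no jump on any unit after $w$, then its jump is constant on each manifold of $w$.

*Proof.* The faces $e[v\pm]$ are knots of $u$, and both have the form $t_u^e$. The faces $e[u-]$ and $e[u+]$ are knots of $v$, with forms $t_v^e$ and $t_v^e+\alpha_{vu}t_u^e$. Insert these in $(\delta\delta s)_e=0$. Comparing the coefficients of the independent functions $t_v^e$ and $t_u^e$ gives equation 3.2.

The first equality shows that the jump of $w$ is unchanged on crossing an earlier unit. The second shows the same for a later unit whose own jump is zero. Now apply lemma 3(1). ∎

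**Lemma 5.** For each manifold $\gamma$ there is a function $h_\gamma:R\to\{0,1\}$ such that $\delta h_\gamma$ is 1 on the knots of $\gamma$ and 0 on all other knots. Regions with the same value are linked by chains that do not cross $\gamma$.

*Proof.* At a joint, the two knots of either unit lie in the same manifold. So the indicator of the knots of $\gamma$ is annihilated by $\delta$, and lemma 3 gives a primitive $h_\gamma$.

The regions bordering knots of $\gamma$ on its negative side are linked without crossing $\gamma$, by lemma 3(1) applied to $\gamma$. Normalize $h_\gamma$ to be zero there. The regions on the positive side are linked in the same way and have value 1. Every region is linked to one of these two classes: follow any chain toward $\gamma$ and stop before crossing it. ∎

### 3.2 A Basis of the Function Space

**Theorem 1 (Function space of a deep partition).** Let $\mathfrak N$ be transversal, with $c$ manifolds in total. For a manifold $\gamma$ of unit $v$, put $\varphi_\gamma=h_\gamma z_v$. Then $1,x_1,\dots,x_n$ and the functions $\varphi_\gamma$ form a basis of $\mathfrak C(R)$. In particular,
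$$\dim\mathfrak C(R)=n+1+c. \tag{3.3}$$

*Proof.* By equation 2.3, $z_v$ has no jump on the units $u\ge v$. Hence $\varphi_\gamma$ satisfies equation 3.1, has jump 1 on $\gamma$, and has jump 0 on all other knots of the units $u\ge v$. This triangular pattern gives linear independence modulo $\mathcal A$.

Let $g\in\mathfrak C(R)$, and let $v$ be the last unit on which $g$ has a nonzero jump. By lemma 4, the jump is a constant $\lambda_\gamma$ on each manifold $\gamma$ of $v$. So $g-\sum_\gamma\lambda_\gamma\varphi_\gamma$ has no jump on the units $u\ge v$. After at most $M$ such steps the remainder is affine. ∎

**Corollary 2 (Free data of a function).** Choose one region, and one knot in each manifold. The affine piece on that region and the jumps at those knots can be prescribed arbitrarily, and they determine a unique function in $\mathfrak C(R)$.

*Proof.* The chosen jumps of the functions $\varphi_\gamma$ form a triangular matrix with ones on the diagonal. The affine term then adjusts the piece on the chosen region. ∎

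**Corollary 3 (When the units suffice).** Every function in $\mathfrak C(R)$ is an output of $\mathfrak N$ if and only if every $B_u$ is connected.

*Proof.* The functions $\sigma(z_u)$ have the same triangular pattern of jumps. So the outputs form a subspace of dimension $n+1+M$, which is everything exactly when $c=M$. ∎

**Example.** On $\mathbb R$, take $z_1=x$ and $z_2=|x|-1$. There are three manifolds, so $\dim\mathfrak C(R)=5$, while the outputs have dimension 4. The function $\sigma(x-1)$ is not an output.

**Remark.** The number of regions does not appear in equation 3.3. On an axis-parallel grid, for instance, $\mathfrak C(R)$ contains only sums of univariate functions, however fine the grid is. The approximant on the unmodified grid in the proof of Huang (2026, theorem 33) therefore cannot in general be continuous.

## 4 Two-Sided Solutions

Replacing $z_u$ by $-z_u$ preserves the partition, and the identity $\sigma(z_u)=z_u+\sigma(-z_u)$ lets the later units compensate through skip links. Huang (2026) calls solutions with such reversed units *two-sided*. Section 4.1 recovers the units from the partition. Section 4.2 deduces that a smallest network has no further freedom beyond scaling and relabeling.

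In this section $\mathfrak N$ is transversal and fully crossing, and every $B_u$ is connected.

### 4.1 Units Determined by the Partition

**Lemma 6.** A function $g\in\mathfrak C(R)$ that vanishes on $B_v$ is a combination of $\sigma(z_v)$ and $\sigma(-z_v)$.

*Proof.* For each knot $k$ of $v$, we have $g=a_kz_v$ on $k[v+]$ for some number $a_k$. If two knots of $v$ meet at a joint, their positive regions share a knot on which $z_v>0$. Continuity then makes the two numbers equal. By lemma 3, $a_k$ is constant, and the same holds on the negative side.

After subtracting a combination of $\sigma(\pm z_v)$, we may thus assume that $g=0$ on all regions bordering knots of $v$. Every other unit has a joint with $v$, and $g$ vanishes on the four regions around it. So $g$ has zero jump at some knot of every manifold, and corollary 2 gives $g=0$. ∎

**Theorem 2 (Intrinsic description of the units).** If $p,q\in\mathfrak C(R)$ are nonzero and $pq=0$, then for some unit $v$ they are multiples of $\sigma(z_v)$ and $\sigma(-z_v)$, in one order or the other.

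*Proof.* The function $p$ is nonzero and vanishes on an open set, so it is not affine. Let $v$ be the last unit on which it jumps. By lemma 4 it jumps at every knot of $v$. Each such knot therefore borders a region on which $p$ is not identically zero, and $q$ vanishes on that region. Hence $q=0$ on $B_v$.

By lemma 6, $q=a\sigma(z_v)+a'\sigma(-z_v)$. Exactly one coefficient is nonzero, since $p\ne0$ and $q\neq0$. So $p$ vanishes on one side of $B_v$, and hence on $B_v$. Applying lemma 6 to $p$ finishes the proof. ∎

### 4.2 Minimum Number of Units

Say that a feedforward network $\mathfrak N'$ *forms* $R$ if all its unit outputs belong to $\mathfrak C(R)$ and every knot carries a jump of at least one of them. We do not assume that $\mathfrak N'$ is transversal.

**Corollary 4 (Classification of solutions).** If $\mathfrak N'$ forms $R$, then for every $v$ it has a unit whose pre-activation is a nonzero multiple of $z_v$. So $\mathfrak N'$ has at least $M$ units, and if it has exactly $M$, they are those of $\mathfrak N$ up to order, scale and sign. If $\mathfrak N$ has a chain of nonzero links through all its layers, then $\mathfrak N'$ has depth at least $\Phi$.

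*Proof.* Every pre-activation $z'$ of $\mathfrak N'$ lies in $\mathfrak C(R)$, and so do $\sigma(z')$ and $\sigma(-z')$. If $z'$ takes both signs, theorem 2 gives
$$z'=a\,\sigma(\pm z_v)-a'\sigma(\mp z_v),\qquad a,a'>0,$$
for some $v$. Call such a unit a *copy* of $v$.

If $z'$ has no jump at a knot of $v$ but $\sigma(z')$ has one, then $z'$ changes sign across that knot, so the unit is a copy of $v$. By induction on depth, a pre-activation can jump on $B_v$ only if a shallower copy of $v$ exists. Since some unit output jumps on $B_v$, a copy exists. A shallowest copy has no jump on $B_v$, which means $a=a'$.

Finally, if $d(v)=d(u)+1$ and $W_{vu}\neq0$, then $z_v$ has jump $W_{vu}$ on $B_u$. The shallowest copy of $v$ is therefore deeper than the shallowest copy of $u$. ∎

## 5 Principle of Knot Production

This section asks which manifolds one more unit can draw. A prescribed manifold may have exponentially many flat pieces, while the unit has only $n+1+M$ parameters. Let $\mathfrak N$ be transversal.

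**Definition 5 (Admissible manifold).** A closed connected subset $\gamma$ of $\Omega$ is *admissible* if each $x\in\gamma$ has a ball around it in which $\gamma$ is the zero set of a *defining function*. This is a continuous function that is affine on each region and nonconstant on the face of $x$.

Thus $\gamma$ is flat inside the regions and crosses the faces transversally. The condition is local.

**Theorem 3 (Production of a prescribed manifold).** Let $\gamma$ be admissible and simply connected, and suppose that every $\gamma\cap B_u$ is connected or empty. Then some output $z$ of $\mathfrak N$ is a defining function at every point of $\gamma$. Hence $\gamma$ is a connected component of the zero set of a new unit with pre-activation $z$. If every $B_u$ is connected and meets $\gamma$, then $z$ is unique up to a nonzero factor.

*Proof.* A defining function at $x$ takes both signs on the face of $x$, and hence in each region around $x$. Its zero set in such a region is a piece of a hyperplane. Two defining functions at $x$ are therefore proportional on each of these regions. The ratio is always their ratio on the face of $x$, so the defining germ is unique up to one factor.

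A defining function at $x$ is also one at nearby points of $\gamma$. Since $\gamma$ is simply connected, one germ continues to a consistent family of germs $\zeta_x$, $x\in\gamma$.

Let $v$ be the last unit on which one of these germs jumps. For $x\in\gamma\cap B_v$, lemma 4 in a small ball shows that $\zeta_x$ has the same jump at all knots of $v$ around $x$. This jump is locally constant in $x$, so it has a single value $\lambda$ on the connected set $\gamma\cap B_v$. Subtract $\lambda\sigma(z_v)$ from all germs and repeat. In the end the germs are affine, and they all coincide because $\gamma$ is connected. Adding back the subtracted terms gives $z$. The set $\gamma$ is open and closed in $\{z=0\}$.

For uniqueness, scale two solutions so that they agree near $\gamma$. Their difference vanishes on a region and has zero jump at a knot of every manifold. It is zero by corollary 2. ∎

**Remark.** The proof computes the weights, from the deepest unit to the shallowest. The new unit may have further zeros away from $\gamma$. In the uniqueness case, the computed $z$ decides whether a transversal new unit can draw $\gamma$ alone.

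## 6 Modification of a Whole Partition

We now move all knots at once. Section 6.1 states the main theorem, section 6.2 proves the exactness property behind it, and section 6.3 reconstructs the units.

### 6.1 Completeness of the Continuity Restriction

**Definition 6 (Modification).** A *modification* of $R$ is a family $\ell'=(\ell'_k)$ of affine functions, one for each knot, such that the four functions around each joint span a space of dimension at most 2. Its size is $\max_k\|\ell_k'-\ell_k\|$. It is *ordered* if, at each joint of units $u,v$ with $d(u)\le d(v)$, the functions of the two knots of $u$ are proportional.

A *spline* on $\ell'$ is a family $(s_r)_{r\in R}$ of affine functions with $(\delta s)_k\in\mathbb R\ell'_k$ for all $k$. Given a compact set $K\subset\Omega$, the *modified region* $r'$ consists of the points of $K$ at which $\ell_k'\ge0$ for each knot $k$ having $r$ on its positive side, and $\ell'_k\le0$ for each knot having $r$ on its negative side.

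For a small modification, the condition at a joint says that the four moved hyperplanes still meet in codimension two. No relation between distant knots is assumed. The *piece* on $r$ of an output $a+\sum_u c_u\sigma(z'_u)$, $a\in\mathcal A$, is the affine function $a+\sum_{u\in P(r)}c_u z_u'^{\,P(r)}$.

**Theorem 4 (Completeness of the continuity restriction).** Let $\mathfrak N$ be tame, let $K\subset\Omega$ be compact, and let $\eta>0$. For every sufficiently small modification $\ell'$ there is a feedback network $\mathfrak N'$, with the same $M$ units and parameters within $\eta$ of those of $\mathfrak N$, such that:

1. For each knot $k$ of $u$ and each of its two regions $r$, the function $z_u'^{\,P(r)}$ is a positive multiple of $\ell'_k$.
2. The modified regions cover $K$, and $r'=\{x\in K:z'(x)\text{ fits }P(r)\}$.
3. The splines on $\ell'$ are exactly the families of pieces of the outputs of $\mathfrak N'$. They form a space of dimension $n+1+M$.
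4. If $\ell'$ is ordered, then $\mathfrak N'$ can be taken feedforward, with the same depths as $\mathfrak N$.
5. If $\mathfrak N$ is fully crossing, then property (1) determines $\mathfrak N'$ up to positive rescaling of its units.

### 6.2 Exactness of the Continuity Equations

Fix a unit $j$, and call a face *allowed* if $z_j\ge0$ on it. Let $C^1$ be the space of real families $\lambda$ supported on the allowed knots. Let $C^2$ be the space of families $y$ supported on the allowed joints, with $y_e\in\operatorname{span}\{t_u^e:u\in S(e)\}$. Let $C^3$ be the space of $\mathcal A$-valued families on the faces with three zeros. Define
$$C^1\xrightarrow{\ d_1\ }C^2\xrightarrow{\ d_2\ }C^3,\qquad d_1\lambda=\delta(\lambda\ell),\quad d_2y=\delta y, \tag{6.1}$$
where $(\lambda\ell)_k=\lambda_k\ell_k$. A joint that is not allowed has no allowed knot around it, so $d_1$ does map into $C^2$.

**Lemma 7.** If $\mathfrak N$ is tame, then $\ker d_2=\operatorname{im}d_1$. The same holds if the allowed faces are those with $z_j\le0$.

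*Proof.* We have $d_2d_1=0$. For a face $f$, let $I_f^{v}$ be the span of the $t_u^f$ with $u\in S(f)$ and $u\le v$. Suppose that $y\in\ker d_2$ and $y_e\in I_e^v$ for every joint, as is automatic for $v=M$. We find $\lambda\in C^1$ such that $(y-d_1\lambda)_e\in I_e^{v-1}$ for every joint. Since $I_e^0=0$, downward induction then proves the lemma.

Put $\kappa_u=1$ for $u<v$ and $\kappa_u=-1$ for $u>v$. For a joint $e$ of $v$ and $u$, define $\mu_e$ by
$$y_e\equiv\kappa_u\,\mu_e\,t_v^e \pmod{I_e^{v-1}}.$$

Let $f$ be a face whose zeros are $v$ and two other units $u<w$. Reduce the equation $(\delta y)_f=0$ modulo $I_f^{v-1}$. By lemma 2(2), the terms at $f[v\pm]$ disappear, and $t_v^e$ becomes $t_v^f$ in the other four terms. In equation 2.4, the difference in direction $u$ has sign $\kappa_u$ and the difference in direction $w$ has sign $-\kappa_w$. We obtain
$$\kappa_u\kappa_w\Big[(\mu_{f[u+]}-\mu_{f[u-]})-(\mu_{f[w+]}-\mu_{f[w-]})\Big]t_v^f\equiv0\pmod{I_f^{v-1}}.$$
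By transversality the bracket is zero. Thus $\delta\mu=0$ inside $B_v$. As $B_v$ is simply connected, lemma 3 gives numbers $\lambda_k$ on the knots of $v$ with
$$\mu_e=\lambda_{e[u+]}-\lambda_{e[u-]}.$$

If $v=j$, all these knots are allowed. Otherwise $\mu$ vanishes on the joints in $B_v\cap\{z_j<0\}$. This set is connected or empty, so $\lambda$ is constant on its knots, and we subtract that constant. Extending by zero gives $\lambda\in C^1$.

At a joint of $v$ and $u$, we have $(d_1\lambda)_e\equiv\kappa_u\mu_et_v^e$ modulo $I_e^{v-1}$. At any other joint, $(d_1\lambda)_e=0$ and $I_e^v=I_e^{v-1}$. This completes the step. The proof for the other side of $B_j$ is identical. ∎

**Lemma 8.** Let $d_1,d_2$ be linear maps between finite-dimensional Euclidean spaces, with $\ker d_2=\operatorname{im}d_1$. If $(d_1',d_2')\to(d_1,d_2)$ and $d_2'd_1'=0$, then the orthogonal projection onto $\ker d_1'$ tends to the one onto $\ker d_1$.

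*Proof.* Let $N$ be the dimension of the middle space. A small perturbation cannot lower a rank, so
$$\operatorname{rank}d_1\le\operatorname{rank}d_1'\le N-\operatorname{rank}d_2'\le N-\operatorname{rank}d_2=\operatorname{rank}d_1 .$$
The kernel projection is continuous on matrices of constant rank. ∎

### 6.3 Reconstruction of the Units

*Proof of theorem 4.* Below, "close" means that the distance tends to zero with the size of $\ell'$.

*Step 1: one-sided splines persist.* Fix $j$. At a joint $e$ of $u$ and $v$, the functions $\ell'_{e[u-]}$ and $\ell'_{e[v-]}$ are independent. They are therefore a basis of the span of the four functions around $e$, and the coordinates of the other two functions are close to their original values. In these bases, equation 6.1 with $\ell'$ in place of $\ell$ gives maps $d'_1,d'_2$ close to $d_1,d_2$. We still have $d_2'd_1'=0$, since $\delta\delta=0$.

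The jumps of $\sigma(z_j)$ belong to $\ker d_1$. By lemmas 7 and 8, there is a close family $\lambda'\in C^1$ with $\delta(\lambda'\ell')=0$. Lemma 3 on $\Omega$ gives a spline $p_j$ with $\delta p_j=\lambda'\ell'$. Normalize it to vanish on one region where $z_j<0$. By lemma 5 it vanishes on all such regions. Its pieces are sums along fixed chains, so it is close to $\sigma(z_j)$.

In the same way we obtain a spline $q_j$, close to $\sigma(-z_j)$, that vanishes on all regions where $z_j>0$.

*Step 2: the $p_j$ give a basis.* The splines are the kernel of the map that takes $s$ to the components of the $(\delta s)_k$ orthogonal to $\ell'_k$. This map depends continuously on $\ell'$, so its kernel has dimension at most $n+1+M$, by theorem 1. The families $1,x_1,\dots,x_n,p_1,\dots,p_M$ are close to the basis in theorem 1. They are therefore independent, and form a basis of the splines.

*Step 3: the linear relations are the weights.* Equation 2.1 gives
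$$\sigma(-z_j)=\sigma(z_j)-(Ax+b)_j-\sum_{v\ne j}W_{jv}\sigma(z_v).$$
The coefficients of $q_j$ in the new basis are close to these. In particular, the coefficient of $p_j$ is close to 1, and we divide $q_j$ by it. On every region we then have
$$p_r-q_r=A'x+b'+W'p_r, \tag{6.2}$$
where $p_r,q_r\in\mathcal A^M$ collect the pieces on $r$. The parameters $A',b',W'$ do not depend on $r$, they are close to $A,b,W$, and $W'$ has zero diagonal. They define a feedback network $\mathfrak N'$.

The vanishing properties from step 1 say that $p_r=D_{P(r)}(p_r-q_r)$. Equation 6.2 therefore gives
$$p_r-q_r=z'^{\,P(r)}.$$
So $p_j$ is the family of pieces of $\sigma(z_j')$, and step 2 proves (3). At a knot $k$ of $u$,
$$z_u'^{\,P(k[u+])}=(\delta p_u)_k,\qquad z_u'^{\,P(k[u-])}=(\delta q_u)_k .$$
Both are multiples of $\ell_k'$ and close to $\ell_k$, which proves (1).

*Step 4: no new regions appear.* Let $x_0\in K$ lie in the face $f$. Call a region *near* if its closure contains $x_0$. By lemma 2, the near regions realize all sign choices on $S(f)$. Every other region has a knot whose inequality fails strictly at $x_0$: take the knot through which a generic segment from that region to $x_0$ leaves it.

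Choose a small ball around $x_0$. For small modifications, all these strict failures persist on the ball. For $u\notin S(f)$, the functions $z'_u$ and $z_u'^{\,P(r)}$, with $r$ near, keep the strict sign of $z_u(x_0)$ there. Consequently, on the ball, $z'$ always fits the path of some near region and never fits the path of any other region. The sets $r'$ of the other regions miss the ball.

For a near region $r$, equation 2.2 shows that fitting $P(r)$ is equivalent on the ball to the sign conditions on $z_u'^{\,P(r)}$ for $u\in S(f)$. By (1), these are inequalities defining $r'$, and its remaining inequalities hold automatically. Finitely many balls cover $K$, which proves (2).

*Step 5: ordered modifications.* Let $\mathfrak N_j$ consist of $j$ and all units shallower than $j$. This network is tame. By lemma 3(1), the knots of $\mathfrak N$ inside one knot of $\mathfrak N_j$ are linked through joints with omitted units. Those units have depth at least $d(j)$, so the corresponding $\ell_k'$ are proportional. Every joint of $\mathfrak N_j$ contains a joint of $\mathfrak N$. Hence $\ell'$ induces a small modification for $\mathfrak N_j$.

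Construct $p_j$ and $q_j$ by applying step 1 to $\mathfrak N_j$, and regard them as splines on $\ell'$. If $d(v)<d(j)$, then $p_v$ is also a spline for the modification of $\mathfrak N_j$. By step 2 for $\mathfrak N_j$, the expansion of $q_j$ uses only affine functions, $p_j$, and these $p_v$. So $W'_{jv}=0$ unless $d(v)<d(j)$, which proves (4).

*Step 6: uniqueness.* By lemma 6, the functions in $\mathfrak C(R)$ that vanish on a given side of $B_j$ form a line. As in step 2, the corresponding space for $\ell'$ has dimension at most one.

Let $\mathfrak N''$ also satisfy (1). By equation 2.3, the pieces of $\sigma(z_j'')$ and of $\sigma(-z_j'')$ are splines on $\ell'$. They therefore equal $a_jp_j$ and $a_j'q_j$, with $a_j,a_j'>0$ by (1). The pieces of $z_j''$ are thus
$$(a_j-a_j')\,p_j+a_j'(p_j-q_j).$$
Since $W''$ has zero diagonal, the basis expansion of this family contains no $p_j$. Hence $a_j=a_j'$. The same expansion determines the weights, so $\mathfrak N''$ is a rescaling of $\mathfrak N'$. ∎

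**Corollary 5 (Geometric form).** Let $\mathfrak N$ be tame and $K\subset\Omega$ compact. Let $R'$ be any partition of $\Omega$ into convex polyhedral regions, with the same face incidences as $R$, whose oriented knot hyperplanes are sufficiently close to those of $R$. Then, on $K$, $R'$ is the partition of a feedback network with $M$ units, and every continuous function on $\Omega$ that is affine on the regions of $R'$ agrees on $K$ with an output of that network.

*Proof.* The four knots at a joint of $R'$ contain a common set of codimension two. Their suitably scaled equations thus form a small modification, and the pieces of the function form a spline on it. ∎

**Corollary 6 (Degrees of freedom of a partition).** If $\mathfrak N$ is tame and fully crossing, then the systems of knot hyperplanes given by small modifications correspond one-to-one to nearby feedback networks modulo rescaling. They have $M(n+M-1)$ degrees of freedom.

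*Proof.* Given a nearby feedback network, put $\ell_k'=z_u'^{\,P(k)}$ for each knot $k$ of $u$. By equation 2.3, the four functions at a joint $e$ of $u$ and $v$ lie in the span of $z_u'^{\,P(e)}$ and $z_v'^{\,P(e)}$. The same equation gives property (1). Theorem 4 supplies the inverse correspondence. There are $M(n+1)+M(M-1)$ parameters and $M$ rescalings. ∎

**Remark 1.** Feedback cannot be omitted. For $n=M=2$, the two axes can be modified to four arbitrary nearby rays from a common point, giving the six degrees of freedom in corollary 6. In a feedforward network, the manifold of the first unit must remain straight.

**Remark 2.** The connectedness condition on pairs cannot be omitted either. In the plane, let the first layer draw $m$ vertical and $m$ horizontal lines. Let $m$ second-layer units draw zigzag graphs in general position, each crossing all horizontal lines between every two consecutive vertical ones. All manifolds are connected and simply connected. There are at least $m^2(m-1)$ joints, and each can be moved freely. Networks with $3m$ units have only $O(m^2)$ parameters, so for large $m$ they miss most modifications.

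## 7 Explanation of Training Solutions

Section 7.1 shows that back-propagation preserves transversality. Section 7.2 draws the consequences for trained networks.

### 7.1 Transversality along Training

The argument below is a special case of the nonsingularity of gradient descent (Crăciun & Ghoshdastidar, 2025).

**Proposition 3.** Train all weights and biases of a plain network by gradient descent on the squared error over a finite data set, with $\sigma'(0)=0$, from an initialization that has a density. For all but finitely many learning rates, almost surely every iterate is transversal on $\mathbb R^n$. If $\Phi=2$ and $n\ge m_1$, almost surely every iterate is tame.

*Proof.* Once the paths at the data points are fixed, the update is $\theta\mapsto\theta-\tau\nabla L(\theta)$ for one of finitely many polynomials $L$. Its Jacobian determinant is a polynomial in $(\theta,\tau)$ that equals 1 at $\tau=0$. For all but finitely many $\tau$, it is therefore a nonzero polynomial in $\theta$. So preimages of null sets under the update are null. Now use lemma 1, proposition 1, and the fact that rank-deficient matrices form a null set. ∎

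### 7.2 Solution Explanation

Theorem 1 thus applies after any finite number of training steps. For tame solutions, theorem 4 also turns optimality in the weights into a statement that does not mention weights.

**Corollary 7 (Local minima are optimal free-knot splines).** Let a loss depend only on the values of a function on a compact subset of $\Omega$. Suppose that a tame network and its output $g$ are a local minimum among feedforward networks with the same layers and all forward links. Then no spline close to $g$, on any sufficiently small ordered modification, has smaller loss.

*Proof.* By theorem 4, such a spline is an output of a close network with the same layers. Its output coefficients are close to those of $g$, by step 2 of the proof. ∎

**Example.** Consider the hidden layers of LeNet-300-100 (LeCun et al., 1998), with $n=784$ and $M=400$. By corollary 1, a random initialization is tame and fully crossing except with probability less than $10^{-70}$. Its partition of $\mathbb R^{784}$ has at least $2^{300}$ regions. Yet the continuous piecewise linear functions on it form a space of dimension exactly 1185. No feedforward network with fewer than 400 units forms this partition. Its small modifications have exactly 473,200 degrees of freedom, and each of them comes from a network with 400 units.

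## 8 Summary for the Black Box

**I. Functions.** For almost every network, continuity leaves one free coefficient per connected manifold, besides an affine term (theorem 1).

**II. Units.** If the manifolds are connected and cross pairwise, the units can be read off from the partition. Order, scale and sign are the only freedom in a smallest solution (theorem 2 and corollary 4).

**III. Knots.** One unit can draw, as a component of its zero set, any admissible simply connected manifold that meets the zero set of each earlier unit in a connected or empty set (theorem 3).

**IV. Partitions.** Near a tame network, the condition that four knots meet at each joint forces the entire network equation (theorem 4).

## 9 Discussion

Near a tame network, and with skip and feedback links allowed, the question of completeness has a positive answer: no relation beyond the local continuity restriction is needed. The flatness conditions of an ordered modification single out the feedforward networks. For arbitrary networks the answer is negative, as the example in section 3.2 and remark 2 in section 6.3 show. The obstructions are topological.

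Three limits should be stated. Theorem 4 is local, and we give no estimate for the permitted size of a modification. Plain networks satisfy further relations, expressing the absence of skip links, which we have not described. Finally, our results describe the solutions available to back-propagation, but they do not predict which one it selects.
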